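\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Completely Bounded Quasi-Norms with Applications to the\\
Classification of Type III $L_p$-Spaces for $0<p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<p<1$. We classify the non-commutative $L_p$-spaces of type III factors with separable predual as topological vector spaces: $L_p(M)$ and $L_p(N)$ are isomorphic if and only if $M$ is isomorphic to a subfactor of finite index in $N$ or in $N^{\op}$. For injective type III factors, the complete invariant is the flow of weights up to finite-to-one extensions. In particular, the Powers factors $R_\lambda$ and $R_\mu$ have isomorphic $L_p$-spaces exactly when $\log\lambda/\log\mu$ is rational. For $p\geq1$ these spaces are all isomorphic [Haagerup, Rosenthal, Sukochev, 2003].

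The classification follows from two structure theorems for a factor $M$ with separable predual. First, a map from $L_p(M)$ to any non-commutative $L_p$-space has finite completely bounded quasi-norm, in the sense of [Kochanowski, Fawzi, Rouz\'e, 2026], exactly when it is a weighted version of an embedding with conditional expectation. Second, if $M$ has type III, every bounded map is uniquely the sum of such a map and a transposed one.
\end{abstract}

\tableofcontents

\section{Introduction}

Haagerup's construction attaches to every von Neumann algebra $M$ a scale of spaces $L_p(M)$, which for $M=B(H)$ is the Schatten scale. For $p\neq2$ the metric of $L_p(M)$ determines $M$ up to Jordan isomorphism \cite{Ye,Sh}. Its topology may retain far less. Haagerup, Rosenthal and Sukochev \cite{HRS} proved that for $1\le p<\infty$ the injective factors $R_\lambda$ of type III$_\lambda$, $0<\lambda\le1$, all have the same $L_p$-space up to complete isomorphism.

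For $p<1$ there is no duality, and conditional expectations are in general unbounded. In this range Sukochev and Xu \cite{SX} separated the $L_p$-spaces of finite algebras from those of infinite ones. Huang and Sukochev \cite{HS} recently separated type III from semifinite algebras; see also \cite{GH} for recent work on isomorphic embeddings. We know of no earlier result that distinguishes the $L_p$-spaces of two Powers factors up to isomorphism.

Our starting point is the work of Kochanowski, Fawzi and Rouz\'e \cite{KFR}. Motivated by R\'enyi entropies, they extended Pisier's two-indexed Schatten norms to indices with $|\frac1q-\frac1p|\le1$, and introduced completely bounded quasi-norms of maps between matrix algebras. Their example of the depolarizing channel shows that complete boundedness is restrictive below $p=1$. They also suggested extending the theory to types II and III. For equal indices their definition makes sense over any algebras:
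\[
\|T\|_{\cb}=\sup_n\big\|\id_n\otimes T:L_p(\Mat_n(M))\to L_p(\Mat_n(N))\big\|.
\]
This leads to the following problem.
\begin{center}
\emph{Which maps are bounded, or completely bounded, on $L_p(M)$ when $p<1$,\\ and how much of $M$ do they detect?}
\end{center}
We describe the completely bounded maps for all factors and the bounded maps for all type III factors. Throughout, \emph{factors have separable predual}, maps are complex-linear, and
\[
0<p<1,\qquad \frac1r=\frac1p-1,\qquad c=\frac1r+\frac12 .
\]
The pair $(r,p)$ lies on the boundary of the range of indices in \cite{KFR}.

\subsection{The Commutative Picture}

Kalton \cite{Ka}, following Kwapie\'n's work on $L_0$ \cite{Kw}, showed that every operator on $L_p[0,1]$ has the form
\[
Tf=\sum_n a_n\cdot(f\circ\sigma_n).
\]
Thus $T$ applies a homomorphism, multiplies by a weight, and sums. His proof works pointwise with measures and has no direct counterpart for factors.

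We use a different consequence of $p<1$. Suppose that a bilinear map from two Hilbert spaces to $L_p$ attains its quasi-norm. Moving both arguments by $t$ can increase $\|\cdot\|_p^p$ by only $O(t^2)$ on average. A new singular value of size $t^2$ would increase it by $t^{2p}$, which is much larger. Hence a Schur complement must vanish, and its vanishing is a multiplicative identity. The same principle underlies Flanders' argument on spaces of matrices of bounded rank \cite{Fl} and the maximal-volume method \cite{GT}.

\subsection{Main Results}

\subsubsection{The Structure of Completely Bounded Maps}

An \emph{expected embedding} $\pi:M\to N$ is an injective normal $*$-homomorphism, together with a faithful normal conditional expectation from $\pi(1)N\pi(1)$ onto $\pi(M)$. It induces complete isometries $\pi_q:L_q(M)\to L_q(N)$ for all $q>0$, which preserve products and adjoints. Put $N_\infty=B(\ell_2)\bar\otimes N$, with $N$ as its upper left corner.

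\begin{definition}\label{def:w}
A \emph{weighted homomorphism} is a map $T:L_p(M)\to L_p(N)$ of the form
\begin{equation}\label{eq:w}
T(\xi m\eta)=\alpha(\xi)\,\pi_r(m)\,\beta(\eta),\qquad \xi,\eta\in L_2(M),\quad m\in L_r(M).
\end{equation}
Here $\pi:M\to N_\infty$ is an expected embedding. The weights $\alpha$ and $\beta$ are bounded linear maps from $L_2(M)$ to the first row, respectively the first column, of $L_2(N_\infty)$, with
\begin{equation}\label{eq:module}
\alpha(\xi x)=\alpha(\xi)\pi(x),\qquad \beta(x\eta)=\pi(x)\beta(\eta)\qquad(x\in M).
\end{equation}
\end{definition}

The basic example is $T(x)=a\pi_p(x)b$ for a bounded row $a$ and a bounded column $b$.

\begin{theorem}\label{thm:cb}
Let $M$ be a factor and $N$ any von Neumann algebra. A map $T:L_p(M)\to L_p(N)$ is completely bounded if and only if it is a weighted homomorphism or zero. For $T\neq0$,
\[
\|T\|_{\cb}=\min\|\alpha\|\,\|\beta\|,
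\]
where the minimum is over all representations \eqref{eq:w}.
\end{theorem}

For $1\le p<\infty$, $p\neq2$, Junge, Ruan and Sherman \cite{JRS} obtained an expected embedding from a complete \emph{isometry}. Below $p=1$, any nonzero completely bounded map already produces one.

\subsubsection{Automatic Complete Boundedness in Type III}

Call $T$ \emph{op-completely bounded} if it is completely bounded as a map into $L_p(N^{\op})$. This amounts to replacing $\id_n$ by the transposition in the definition of $\|T\|_{\cb}$.

\begin{theorem}\label{thm:split}
Let $M$ be a type III factor and $N$ any von Neumann algebra. Every bounded map $T:L_p(M)\to L_p(N)$ is uniquely a sum $T_1+T_2$, with $T_1$ completely bounded and $T_2$ op-completely bounded. Moreover,
\[
\big\|T_1\oplus T_2:L_p(M)\to L_p(N\oplus N^{\op})\big\|_{\cb}=\|T\|.
\]
\end{theorem}

\subsubsection{Isomorphic Classification}

A subfactor $M\subset N$ has \emph{finite index} if there are $\delta>0$ and a normal conditional expectation $E:N\to M$ with $E(y)\geq\delta y$ for all $y\geq0$. For type III factors this agrees with Kosaki's definition \cite{PP,Ko}.

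\begin{theorem}\label{thm:class}
For type III factors $M$ and $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $L_p(M)$ and $L_p(N)$ are isomorphic as topological vector spaces.
\item[(ii)] $L_p(M)$ is isomorphic to a complemented subspace of $L_p(N)$.
\item[(iii)] $M$ is isomorphic to a subfactor of finite index in $N$ or in $N^{\op}$.
\end{enumerate}
The same holds for complete isomorphisms and completely bounded projections, with $N^{\op}$ omitted from \emph{(iii)}.
\end{theorem}

\begin{corollary}\label{cor:inj}
Two injective type III factors have isomorphic $L_p$-spaces if and only if their flows of weights have a common finite-to-one extension. In particular, for $0<\lambda,\mu<1$,
\[
L_p(R_\lambda)\cong L_p(R_\mu)\iff \frac{\log\lambda}{\log\mu}\in\mathbb{Q},
\qquad\text{and}\qquad L_p(R_\lambda)\not\cong L_p(R_1).
\]
\end{corollary}

The embedding problem is settled as well.

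\begin{corollary}\label{cor:emb}
Let $M$ be a type III factor. If $N$ is semifinite, every bounded map $L_p(M)\to L_p(N)$ is zero. If $N$ is a type III factor, a nonzero bounded map exists if and only if $M$ has an expected embedding into $N$ or $N^{\op}$. In that case there is an isometric one.
\end{corollary}

\section{Preliminaries}

\subsection{Notation}

We use Haagerup's spaces $L_q(N)$ and the trace $\tr$ on $L_1(N)$. A normal state is identified with its density $h\in L_1(N)_+$. We use H\"older's inequality and the subadditivity of $\|\cdot\|_p^p$ without comment \cite{FK}. For modular theory and the structure of type III factors we refer to \cite{Ta}. We write $e^\perp=1-e$.

The space $L_q(N^{\op})$ is $L_q(N)$ with all products reversed. The quasi-norm of a matrix $[x_{ij}]$ over $N^{\op}$ is that of $[x_{ji}]$ over $N$. We put
\[
\tilde N=N\oplus N^{\op},\qquad \Sigma:L_p(\tilde N)\to L_p(N),\quad \Sigma(x\oplus y)=x+y.
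\]
The map $\Sigma$ is a contraction. Every partial isometry in $N$ extends to a unitary in $\Mat_2(N)$, so polar decompositions can be taken with unitaries after enlarging the matrix size.

\subsection{Facts on Non-Commutative Quasi-Norms}

We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Araki--Lieb--Thirring inequality} \cite{KoALT}. If $a,b$ are positive elements of Haagerup spaces, $ab\in L_q$ and $0<\theta\le1$, then $\|a^\theta b^\theta\|_{q/\theta}\le\|ab\|_q^\theta$.

\item[(F2)] \emph{Powers and ultrapowers} \cite{Ra}. For $q,\gamma>0$, the map $a\mapsto a^\gamma$ from $(L_q)_+$ to $L_{q/\gamma}$ is uniformly continuous on bounded sets, uniformly in the algebra. An ultrapower $L_p(N)^{\cU}$, with its matrix quasi-norms, is the $L_p$-space of a von Neumann algebra.

\item[(F3)] \emph{Subharmonicity.} An $L_p$-valued polynomial $F$ satisfies $\|F(0)\|_p^p\le\int_{\mathbb T}\|F(\omega)\|_p^p\,d\omega$, with normalized measure. The tracial case is in \cite{Br,Xu}, and the general case follows by Haagerup reduction \cite{HJX}. Multiplying by block-diagonal phases gives, for projections $e,f$,
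\begin{equation}\label{eq:tri}
\|x\|_p^p\geq\|exf\|_p^p+\|e^\perp xf^\perp\|_p^p\qquad\text{if }e^\perp xf=0\text{ or }exf^\perp=0 .
\end{equation}

\item[(F4)] \emph{Equality in Clarkson's inequality} \cite{RX}. For $0<q<\infty$, $q\neq2$, the equality $\|x+y\|_q^q+\|x-y\|_q^q=2\|x\|_q^q+2\|y\|_q^q$ implies $xy^*=x^*y=0$.

\item[(F5)] \emph{Transitivity} \cite{CS}. For states $g,h$ on a type III$_1$ factor, $\inf_u\|ugu^*-h\|_1=0$, where $u$ ranges over its unitaries.
\end{enumerate}

We need (F4) in this form: \emph{if $\|a+b\|_p^p=\|a\|_p^p+\|b\|_p^p$, then $a$ and $b$ have orthogonal left supports and orthogonal right supports.} Indeed, H\"older's inequality gives $\|a+b\|_p^2\le\||a^*|+|b^*|\|_p\,\||a|+|b|\|_p$. Hence $\||a|+|b|\|_p^p=\|a\|_p^p+\|b\|_p^p$. Apply (F4) with $q=2p$ to the columns $(|a|^{1/2},0)^{\mathsf T}$ and $(0,|b|^{1/2})^{\mathsf T}$, and repeat with the adjoints.

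The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:limit}
Let $k\in L_1(N)_+$, and let $(A_n)$ be bounded in $L_2(N)$ with weak cluster point $A$. If $(A_nk^\gamma)$ is Cauchy for one $\gamma>0$, then $A_nk^\gamma\to Ak^\gamma$ for every $\gamma>0$. The same holds with $k^\gamma$ on the left.
\end{lemma}

\begin{lemma}\label{lem:holder}
For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,p)>0$ with the following property. If $k$ is a state, $\|A\|_2,\|C\|_2\le1$ and $\|Ak^{1/r}C\|_p\geq1-\varepsilon$, then $|A|$ and $|C^*|$ are within $\delta$ of $k^{1/2}$ in $L_2$.
\end{lemma}

\begin{lemma}\label{lem:column}
Let $z\in L_p(N)_+$ have quasi-norm one and support $s$. Let $a=s^\perp as\in L_p(N)$, and suppose that $\delta=\|z+a\|_p^p-1\le1$. Then $\delta\geq0$, and there is a contraction $g=s^\perp gs\in N$ with
\[
\|gz^{p/2}\|_2^2\le\tfrac2p\,\delta,\qquad \|a-gz\|_p\le C\delta^{1+\kappa},
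\]
where $C,\kappa>0$ depend only on $p$.
\end{lemma}

\section{Completely Bounded Maps}

\subsection{Factorization of Bilinear Maps}

Let $B:H\times H'\to L_p(N)$ be a bilinear map on two Hilbert spaces. For finite families $X=(\xi_i)$ and $Y=(\eta_j)$, write $\|X\|^2=\sum_i\|\xi_i\|^2$ and $B(X,Y)=[B(\xi_i,\eta_j)]$. Set
\[
\|B\|_{\cb}=\sup_{\|X\|,\|Y\|\le1}\|B(X,Y)\|_p .
\]
For a row-valued map $\alpha$, we write $\alpha(X)$ for the matrix with rows $\alpha(\xi_i)$. The notation $\beta(Y)$ is analogous.

\begin{proposition}\label{prop:fact}
Suppose that $H,H'$ are separable and $\|B\|_{\cb}=1$. There are a state $k\in L_1(N_\infty)$ and linear contractions $\alpha,\beta$ into the first row and first column of $L_2(N_\infty)$ such that
\[
B(\xi,\eta)=\alpha(\xi)\,k^{1/r}\beta(\eta).
\]
\end{proposition}

Conversely, $B=\alpha(\cdot)D\beta(\cdot)$ implies $\|B\|_{\cb}\le\|\alpha\|\|D\|_r\|\beta\|$, by H\"older's inequality.

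\begin{remark}
If $H=H'$ and $N$ are finite-dimensional, $\|B\|_{\cb}$ is the two-indexed $(r,p)$-quasi-norm of the matrix of $B$. The factorization then corresponds to a formula in the proof of the reverse H\"older inequality in \cite{KFR}. What we need in addition is that an optimal factorization exists in infinite dimensions, over $N$ itself.
\end{remark}

\begin{proof}
\emph{Finite-dimensional $H,H'$.} Let $J\neq0$ be the matrix of $B$ in orthonormal bases, and fix $\varepsilon>0$. Maximize $\|aJb\|_p^p\,|\det a\det b|^\varepsilon$ over scalar square matrices with $\|a\|_2=\|b\|_2=1$. The maximizers are invertible. Write $K=aJb=\|K\|_p\,k^{1/p}u$ in polar form, with $k$ a state, and put $n=\dim H$.

For a scalar Hermitian matrix $y$, (F1) gives $\|e^yK\|_p^p\geq\|K\|_p^p\tr(e^{py}k)$. Compare $a$ with $e^ya/\|e^ya\|_2$. It follows that
\[
\log\tr(e^{py}k)+\varepsilon\Tr y-(p+n\varepsilon)\log\|e^ya\|_2
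\]
is maximal at $y=0$. Its derivative vanishes there, so
\[
\tr(yk)\le(1+n\varepsilon/p)\Tr(yaa^*)\qquad(y\geq0).
\]
Consequently $\alpha(\xi)=\xi^{\mathsf T}a^{-1}k^{1/2}$ satisfies $\|\alpha\|^2\le1+n\varepsilon/p$. The same argument applies to $\beta(\eta)=k^{1/2}ub^{-1}\eta$. Since $B=\|K\|_p\,\alpha k^{1/r}\beta$ and $\|K\|_p\le\|B\|_{\cb}$, we obtain the factorization with a constant arbitrarily close to $\|B\|_{\cb}$.

\emph{The general case.} Choose $\varepsilon_n\downarrow0$ and families $X_n,Y_n$ of norm at most one with $\|B(X_n,Y_n)\|_p\geq1-\varepsilon_n$. Choose increasing finite-dimensional subspaces $H_n\supset X_n$ and $H_n'\supset Y_n$ with dense unions. On $H_n\times H_n'$ write
\[
B=\lambda_n\,\alpha_nk_n^{1/r}\beta_n,
\]
with contractions $\alpha_n,\beta_n$, states $k_n$, and $|\lambda_n-1|\le\varepsilon_n$. Below, $\approx$ denotes an error that tends to zero with $\varepsilon_n$, uniformly in everything else. We take $\varepsilon_n$ so small that these errors are at most $2^{-n}$.

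By Lemma \ref{lem:holder}, there are unitaries $V,V'\in N_\infty$ with
\[
\beta_n(Y_n)\approx k_n^{1/2}V,\qquad \beta_{n+1}(Y_n)\approx k_{n+1}^{1/2}V'.
\]
Conjugating the $(n+1)$-st factorization by $VV'^*$, inductively in $n$, we arrange that $V'=V$. For every family $X\subset H_n$ with $\|X\|\le1$, we then have
\begin{equation}\label{eq:cauchy}
\alpha_n(X)k_n^c\approx B(X,Y_n)V^*\approx\alpha_{n+1}(X)k_{n+1}^c .
\end{equation}
Lemma \ref{lem:holder} also gives $|\alpha_m(X_n)|\approx k_m^{1/2}$ for $m=n,n+1$. Take $X=X_n$ and squared moduli in \eqref{eq:cauchy}. This gives $k_n^{2/p}\approx k_{n+1}^{2/p}$. By (F2), there is a state $k$ with $k_n^\gamma\to k^\gamma$ for every $\gamma>0$.

Let $\alpha,\beta$ be pointwise weak limits of $\alpha_n,\beta_n$ along an ultrafilter, extended by continuity. Fix $\xi\in\bigcup H_n$ and $\eta\in\bigcup H_n'$. By \eqref{eq:cauchy}, $(\alpha_n(\xi)k^c)$ is Cauchy. Lemma \ref{lem:limit} gives $\alpha_n(\xi)k_n^{1/r}\to\alpha(\xi)k^{1/r}$. Hence $\alpha(\xi)k^{1/r}\beta_n(\eta)\to B(\xi,\eta)$. A second use of Lemma \ref{lem:limit}, with $|\alpha(\xi)k^{1/r}|$ on the left, identifies this limit as $\alpha(\xi)k^{1/r}\beta(\eta)$.
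\end{proof}

\subsection{From Factorizations to Homomorphisms}

Let $h$ be a faithful state on a von Neumann algebra $A$, with modular group $\sigma_t(x)=h^{it}xh^{-it}$. Call a bilinear map $B$ on $L_2(A)\times L_2(A)$ \emph{balanced} if
\[
B(\xi x,\eta)=B(\xi,\sigma_{i/r}(x)\eta)
\]
for every entire element $x\in A$. Since $xh^{1/r}=h^{1/r}\sigma_{i/r}(x)$, any bilinear map depending only on $\xi h^{1/r}\eta$ is balanced.

\begin{lemma}\label{lem:modular}
Let $k\in L_1(N)$ be a state with support $s$. Let $\alpha_0,\beta_0:L_2(A)\to sL_2(N)s$ be linear contractions that send $h^{1/2}$ to $k^{1/2}$. Let $\alpha:L_2(A)\to L_2(N)s$ and $\beta:L_2(A)\to sL_2(N)$ be bounded linear maps. Suppose that
\[
\alpha_0k^{1/r}\beta_0,\qquad \alpha k^{1/r}\beta_0,\qquad \alpha_0k^{1/r}\beta
\]
are balanced. Then there is an expected embedding $\pi:A\to N$ with $\pi_1(h)=k$ for which \eqref{eq:module} holds.
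\end{lemma}

\begin{proof}
Let $\Delta_h$ and $\Delta_k$ be the modular operators on $L_2(A)$ and $sL_2(N)s$. For $\gamma>0$ and $\zeta,\zeta'\in sL_2(N)s$,
\begin{equation}\label{eq:graph}
\zeta k^\gamma=k^\gamma\zeta'\iff \zeta\in\operatorname{dom}\Delta_k^{-\gamma}\ \text{ and }\ \Delta_k^{-\gamma}\zeta=\zeta'.
\end{equation}
The implication from right to left follows by closure from entire elements. For the converse, the pairs on the left form a closed subspace invariant under $\Delta_k^{it}\oplus\Delta_k^{it}$, hence under its spectral projections. For pairs with compact spectrum, the converse follows from the first implication, because multiplication by $k^\gamma$ is injective. Closedness of $\Delta_k^{-\gamma}$ finishes the argument.

Let $\mathcal C=\{h^{1/2}x:x\text{ entire}\}$. Balancedness at $(h^{1/2},h^{1/2})$ gives $\alpha_0(\xi)k^c=k^c\beta_0(\Delta_h^{-c}\xi)$ for $\xi\in\mathcal C$. By \eqref{eq:graph} and the three lines theorem,
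\[
V(w)=\Delta_k^{-w}\alpha_0\Delta_h^{w},\qquad 0\le\operatorname{Re}w\le c,
\]
extends from $\mathcal C$ to a family of contractions. It is weakly continuous on the strip and analytic inside. We have $V(0)=\alpha_0$, $V(c)=\beta_0$ and $V(w)h^{1/2}=k^{1/2}$.

Put $a=1/(2r)$, $V=V(a)$ and $V'=V(c-a)$. For $\xi,\eta\in\mathcal C$, \eqref{eq:graph} gives
\[
\alpha_0(\Delta_h^a\xi)\,k^{1/r}\beta_0(\Delta_h^{-a}\eta)=k^a\,V(\xi)V'(\eta)\,k^a .
\]
Balancedness therefore becomes
\begin{equation}\label{eq:bal}
V(\xi x)V'(\eta)=V(\xi)V'(x\eta).
\end{equation}
By Kaplansky density this holds for all $x\in A$ and $\xi,\eta\in L_2(A)$. Since $V$ is a contraction and $Vh^{1/2}=k^{1/2}$, we have $V^*k^{1/2}=h^{1/2}$. Take $\eta=h^{1/2}$ and traces in \eqref{eq:bal}. By density,
\[
\tr\big(V(\xi)V'(\eta)\big)=\tr(\xi\eta)\qquad(\xi,\eta\in L_2(A)).
\]
With $\eta=\xi^*$, equality in Cauchy--Schwarz shows that $V$ is an isometry and that $V'(\xi^*)=V(\xi)^*$.

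Because $p<1$, the point $a$ is interior to the strip. The maximum principle, applied to $w\mapsto\langle V(w)\xi,V\xi\rangle$, shows that $V(w)$ is constant. Thus $\alpha_0=\beta_0=V=V'$, and $V$ intertwines the two modular operators.

For a unitary $u\in A$, \eqref{eq:bal} gives $|V(uh^{1/2})|^2=k$. By linearity, $V(xh^{1/2})=\pi(x)k^{1/2}$ for a unique $\pi(x)\in sNs$. Again by \eqref{eq:bal},
\[
k^{1/2}V(x\eta)=V(h^{1/2}x)V(\eta)=k^{1/2}\pi(x^*)^*V(\eta).
\]
Taking $\eta=h^{1/2}$, and then $\eta=yh^{1/2}$, shows that $\pi$ is a $*$-homomorphism. It preserves the states, so it is normal and injective. It also intertwines the modular groups. Takesaki's theorem therefore provides a $k$-preserving conditional expectation onto $\pi(A)$.

Finally, for entire $x$,
\[
\alpha(\xi x)k^c=\alpha(\xi)k^{1/r}\pi(\sigma_{i/r}(x))k^{1/2}=\alpha(\xi)\pi(x)k^c .
\]
By density this gives the first identity in \eqref{eq:module}. The second is symmetric.
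\end{proof}

\subsection{The Representation Theorem}

\begin{lemma}\label{lem:converse}
For any von Neumann algebras and any $\pi,\alpha,\beta$ as in Definition \ref{def:w}, formula \eqref{eq:w} defines a linear map with $\|T\|_{\cb}\le\|\alpha\|\|\beta\|$.
\end{lemma}

\begin{proof}
Suppose that $\xi m\eta=0$ for a row $\xi$, a matrix $m$ and a column $\eta$. Let $e$ be the right support of $\xi$ and $f$ the left support of $\eta$. Then $emf=0$. Applying all maps entrywise,
\[
\alpha(\xi)\pi_r(m)\beta(\eta)=\alpha(\xi)\pi_r(emf)\beta(\eta)=0 .
\]
So $T$ is well defined and linear. Every $Z\in L_p(\Mat_n(M))$ of quasi-norm one can be written $Z=ug^{1/2}\cdot g^{1/r}\cdot g^{1/2}$ with $g$ a state. H\"older's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cb}]
By Lemma \ref{lem:converse}, it suffices to represent a map with $\|T\|_{\cb}=1$ using contractive weights. Fix a faithful state $h$ on $M$, and put $B(\xi,\eta)=T(\xi h^{1/r}\eta)$.

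\emph{Step 1: $\|B\|_{\cb}=1$.} For $m\in L_r(\Mat_n(M))$, let $\Lambda(m)$ be the cb quasi-norm of $(\xi,\eta)\mapsto T(\xi m\eta)$, defined on rows and columns of length $n$. Then $\Lambda^p$ is subadditive, $\Lambda(m)\le\|m\|_r$, and $\Lambda$ is unitarily invariant. The factorization of $Z$ in the previous proof shows that $\sup_{n,g}\Lambda(g^{1/r})=1$, where $g$ ranges over states. Moreover,
\begin{equation}\label{eq:add}
\Lambda(m\oplus m')^r=\Lambda(m)^r+\Lambda(m')^r .
\end{equation}
For the lower bound, scale test families for the two summands by $\sqrt t$ and $\sqrt{1-t}$, and optimize over $t$. For the upper bound, concatenate two factorizations from Proposition \ref{prop:fact}.

We now use a matrix state as a catalyst, as in embezzlement \cite{vDH}. Let $g$ be a state on $\Mat_n(M)$. Realize $R_1$ as an infinite tensor product of matrix algebras, with product state $\omega$. The factor $\Mat_n(M)\bar\otimes R_1$ has type III$_1$. By (F5), some unitary nearly conjugates $g\otimes\omega$ to $(h\oplus0)\otimes\omega$. By Kaplansky density it can be chosen in a finite stage $\Mat_n(M)\otimes\Mat_d$. Restrict both states to that stage.

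By \eqref{eq:add}, tensoring $g$ with a density matrix does not change $\Lambda(g^{1/r})$. The uniform continuity in (F2) now gives $\Lambda(g^{1/r})=\Lambda(h^{1/r})$. Hence $\|B\|_{\cb}=1$.

\emph{Step 2: the embedding.} Write $B=\alpha k^{1/r}\beta$ as in Proposition \ref{prop:fact}. We may assume $\alpha=\alpha s$ and $\beta=s\beta$, where $s$ is the support of $k$. Choose families $X_n,Y_n$ of norm at most one with $\|B(X_n,Y_n)\|_p\to1$, viewed as columns and rows.

Since $T$ is completely contractive, $\|X_nh^{1/r}Y_n\|_p\to1$. By Lemma \ref{lem:holder} we may therefore take $X_n=U_nh^{1/2}$ and $Y_n=h^{1/2}V_n$, with contractive columns $U_n$ and rows $V_n$ over $M$. The same lemma gives $|\alpha(X_n)|\to k^{1/2}$ and $|\beta(Y_n)^*|\to k^{1/2}$. Let $u_n,v_n$ be the polar parts of $\alpha(X_n),\beta(Y_n)$, and set
\[
\alpha_n(\xi)=su_n^*\alpha(U_n\xi),\qquad \beta_n(\eta)=\beta(\eta V_n)v_n^*s .
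\]
These are contractions, and their values at $h^{1/2}$ tend to $k^{1/2}$. The maps $\alpha_nk^{1/r}\beta_m$, $\alpha k^{1/r}\beta_m$ and $\alpha_nk^{1/r}\beta$ depend only on $\xi h^{1/r}\eta$, so they are balanced.

With one of the two weights fixed, balancedness is a strongly closed linear condition on the other. It is therefore closed in the weak operator topology. Taking weak operator cluster points, one weight at a time, gives $\alpha_0,\beta_0$ as in Lemma \ref{lem:modular}. That lemma yields \eqref{eq:w} for $m\in Mh^{1/r}$, and density yields it for all $m$.
\end{proof}

\section{Bounded Maps in Type III}

In this section an arbitrary bounded map is analysed near a point where it attains its quasi-norm. Such points will exist in an ultrapower.

\subsection{Schur Complements at a Norming Point}

\begin{lemma}\label{lem:schur}
Let $B:H\times H'\to L_p(N)$ be a bilinear contraction. Suppose that $\|\xi_0\|,\|\eta_0\|\le1$ and that $z=B(\xi_0,\eta_0)$ has quasi-norm one.
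\begin{enumerate}
\item[(a)] If $e,e'$ are the left and right supports of $z$, then for all $\xi,\eta$,
\[
e^\perp B(\xi,\eta_0)e'^\perp=e^\perp B(\xi_0,\eta)e'^\perp=0 .
\]
\item[(b)] Suppose that $z\geq0$ has support $s=P+Q$, where the projections $P,Q$ commute with $z$. Suppose also that $Q^\perp B(\cdot,\eta_0)P^\perp=0$ and $P^\perp B(\xi_0,\cdot)Q^\perp=0$. Then the equations
\begin{align*}
s^\perp B(\xi,\eta_0)P&=\alpha(\xi)z^{1-p/2},& QB(\xi,\eta_0)s^\perp&=z^{1-p/2}\alpha'(\xi),\\
PB(\xi_0,\eta)s^\perp&=z^{1-p/2}\beta(\eta),& s^\perp B(\xi_0,\eta)Q&=\beta'(\eta)z^{1-p/2}
\end{align*}
define linear maps into the corresponding corners of $L_2(N)$. The maps $\alpha\oplus\alpha'$ and $\beta\oplus\beta'$ are contractions, and
\begin{equation}\label{eq:cross}
s^\perp B(\xi,\eta)s^\perp=\alpha(\xi)z^{1-p}\beta(\eta)+\beta'(\eta)z^{1-p}\alpha'(\xi).
\end{equation}
\end{enumerate}
\end{lemma}

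\begin{proof}
Put $a=B(\xi,\eta_0)$ and $b=B(\xi_0,\eta)$. Jensen's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:avg}
\int_{\mathbb T}\|B(\xi_0+\omega t\xi,\eta_0+\omega t\eta)\|_p^p\,d\omega\le(1+t^2\|\xi\|^2)^{p/2}(1+t^2\|\eta\|^2)^{p/2}.
\end{equation}

(a) Take $\eta=0$, multiply on the left by the unitary $e+\bar\omega e^\perp$, and use (F3). This gives $\|z+te^\perp a\|_p^p\le1+O(t^2)$. By \eqref{eq:tri}, $t^p\|e^\perp ae'^\perp\|_p^p=O(t^2)$, so this corner vanishes. The argument for $b$ is the same.

(b) Put $f=s^\perp$. Multiply inside \eqref{eq:avg} on both sides by $s+\bar\omega f$. Since $faf=fbf=0$, the result is still a polynomial in $\omega$. By (F3),
\begin{equation}\label{eq:gauge}
\big\|z+tf(a+b)s+ts(a+b)f+t^2fB(\xi,\eta)f\big\|_p^p\le(1+t^2\|\xi\|^2)^{p/2}(1+t^2\|\eta\|^2)^{p/2}.
\end{equation}

First take $\eta=0$. The operator in \eqref{eq:gauge} is then the sum of $Pz+tfaP$ and $Qz+tQaf$, which have orthogonal left and right supports. Hence
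\[
\big(\|z+tfas\|_p^p-1\big)+\big(\|z+tsaf\|_p^p-1\big)\le\tfrac p2t^2\|\xi\|^2 .
\]
Lemma \ref{lem:column} and its adjoint give contractions $g_t=fg_ts$ and $g_t'=sg_t'f$ with
\[
tfas=g_tz+o(t^2),\qquad tsaf=zg_t'+o(t^2),\qquad \|g_tz^{p/2}\|_2^2+\|z^{p/2}g_t'\|_2^2\le t^2\|\xi\|^2 .
\]
Let $(\alpha(\xi),\alpha'(\xi))$ be a weak cluster point of $t^{-1}(g_tz^{p/2},z^{p/2}g_t')$ as $t\to0$. By Lemma \ref{lem:limit} it solves the stated equations, and
\begin{equation}\label{eq:conv}
t^{-1}g_tz^{1/2}\to\alpha(\xi)z^{(1-p)/2},\qquad t^{-1}z^{1/2}g_t'\to z^{(1-p)/2}\alpha'(\xi).
\end{equation}
The solution is unique, hence linear in $\xi$. It has norm at most $\|\xi\|$. The same argument for $b$ gives $\beta'$ and $\beta$.

Add the contractions obtained for $a$ and $b$. We get $G=fGs$ and $G'=sG'f$, of norm at most two. With $y=t^2fB(\xi,\eta)f$, inequality \eqref{eq:gauge} gives
\[
\|z+Gz+zG'+y\|_p^p\le1+o(t^{2p}).
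\]
Let $R=(1+G^*G+GG^*)^{1/2}$. It commutes with $s$ and satisfies $1\le R\le\sqrt5$. The operator $R^{-1}(1+G^*-G)$ is unitary. It carries $z+Gz+zG'+y$ to a block-triangular operator with diagonal blocks $Rz$ and $R^{-1}(y-GzG')$. Since $\|Rz\|_p\geq1$, \eqref{eq:tri} gives $\|y-GzG'\|_p=o(t^2)$. By \eqref{eq:conv},
\[
fB(\xi,\eta)f=(\alpha(\xi)+\beta'(\eta))\,z^{1-p}\,(\alpha'(\xi)+\beta(\eta)).
\]
Two of the four terms vanish because $PQ=0$. This proves \eqref{eq:cross}.
\end{proof}

\subsection{Norming Matrix Blocks}

To separate the two terms of \eqref{eq:cross}, we use several norming points at once. The first step is Yeadon's argument \cite{Ye}.

\begin{lemma}\label{lem:yeadon}
Let $\Phi:L_p(\Mat_d)\to L_p(N)$ be a contraction, where $\Mat_d$ has its usual trace. Suppose that $K=\Phi(1)\geq0$ and $\|K\|_p^p=d$. Then
\[
\Phi(w)=(J(w)+J'(w))K,
\]
where $J$ is a $*$-homomorphism and $J'$ a $*$-anti-homomorphism. Their ranges are orthogonal and commute with $K$, and $J(1)+J'(1)$ is the support of $K$.
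\end{lemma}

\begin{proof}
For a projection $e$, the decomposition $K=\Phi(e)+\Phi(e^\perp)$ gives equality in the $p$-triangle inequality. By (F4) the two terms have orthogonal supports. So $\Phi(e)=\Theta(e)K$, for a projection $\Theta(e)$ that commutes with $K$ and lies under its support. Thus $\Theta$ extends linearly and preserves projections. It is a Jordan $*$-homomorphism, and splits as $J+J'$ by \cite{JR}.
\end{proof}

\begin{proposition}\label{prop:pivot}
Let $h$ be a faithful state on a von Neumann algebra $A$, and let $B:H\times H'\to L_p(N)$ be a bilinear contraction. For $i=0,1,2,3$, let $u_i:L_2(A)\to H$ and $v_i:L_2(A)\to H'$ be linear contractions. Put $\xi_i=u_ih^{1/2}$ and $\eta_i=v_ih^{1/2}$. Assume that:
\begin{enumerate}
\item[(1)] every map $B_{ij}(\xi,\eta)=B(u_i\xi,v_j\eta)$ is balanced;
\item[(2)] $\|\sum_{i=1}^3\zeta_i\xi_i\|\le\|\zeta\|$ and $\|\sum_{i=1}^3\zeta_i\eta_i\|\le\|\zeta\|$ for $\zeta\in\mathbb C^3$;
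\item[(3)] $K=\sum_{i=1}^3B(\xi_i,\eta_i)$ satisfies $\|K\|_p^p=3$.
\end{enumerate}
Let $e,e'$ be the left and right supports of $K$. Then there is a complete contraction $W:L_p(A)\to L_p(\tilde N)$ with
\[
e^\perp B_{00}(\xi,\eta)e'^\perp=\Sigma W(\xi h^{1/r}\eta).
\]
\end{proposition}

\begin{proof}
After passing to $\Mat_2(N)$ and multiplying by a unitary, we may assume $K\geq0$. Both changes can be undone at the end without increasing cb quasi-norms. Put $f=e^\perp$.

By (2) and the singular value decomposition, $\Phi(e_{ij})=B(\xi_i,\eta_j)$ defines a contraction on $L_p(\Mat_3)$. Apply Lemma \ref{lem:yeadon}, and put $P_i=J(e_{ii})$ and $Q_i=J'(e_{ii})$. For $i,j\geq1$, the element $B(\xi_i,\eta_j)$ has quasi-norm one, left support $P_i+Q_j$ and right support $P_j+Q_i$. Lemma \ref{lem:schur}(a) gives
\[
(P_i+Q_j)^\perp B(\cdot,\eta_j)(P_j+Q_i)^\perp=0\qquad(i=1,2,3).
\]
Decompose the identity into $f$, the $P_l$ and the $Q_l$. A given left block and a given right block exclude at most two values of $i$. Therefore $Q_j^\perp B(\cdot,\eta_j)P_j^\perp=0$. Symmetrically, $P_i^\perp B(\xi_i,\cdot)Q_i^\perp=0$. By (1) and density,
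\begin{equation}\label{eq:supp}
Q_j^\perp B_{ij}P_j^\perp=0\quad(j\geq1),\qquad P_i^\perp B_{ij}Q_i^\perp=0\quad(i\geq1).
\end{equation}

Apply Lemma \ref{lem:schur}(b) at $(\xi_2,\eta_2)$, with $P=P_2$, $Q=Q_2$ and $z=sK$. We obtain $s^\perp B_{ij}s^\perp=\Gamma_{ij}+\Gamma_{ij}'$, where
\[
\Gamma_{ij}(\xi,\eta)=\alpha(u_i\xi)z^{1-p}\beta(v_j\eta),\qquad
\Gamma'_{ij}(\xi,\eta)=\beta'(v_j\eta)z^{1-p}\alpha'(u_i\xi).
\]
Relations \eqref{eq:supp} for $B_{12}$ and $B_{23}$ show that
\begin{align*}
\alpha(u_1\xi)&=P_1\alpha(u_1\xi),&\alpha'(u_1\xi)&=\alpha'(u_1\xi)Q_1,\\
\beta(v_3\eta)&=\beta(v_3\eta)P_3,&\beta'(v_3\eta)&=Q_3\beta'(v_3\eta).
\end{align*}
These supports separate the two summands:
\begin{align*}
\Gamma_{13}&=P_1B_{13}P_3,& f\Gamma_{03}&=fB_{03}P_3,& \Gamma_{10}f&=P_1B_{10}f,\\
\Gamma'_{13}&=Q_3B_{13}Q_1,& \Gamma'_{03}f&=Q_3B_{03}f,& f\Gamma'_{10}&=fB_{10}Q_1 .
\end{align*}
All six maps are therefore balanced.

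Now work in $\tilde N$. Put
\[
\tilde\alpha=\alpha\oplus\alpha',\quad \tilde\beta=\beta\oplus\beta',\quad \tilde J=J\oplus J',\quad \tilde f=f\oplus f,\quad k=(P_2K)^p\oplus(Q_2K)^p .
\]
Then $\tilde J$ is a $*$-homomorphism, $k$ is a state with support $\tilde J(e_{22})$, and
\[
\tilde\alpha(u_i\xi)k^{1/r}\tilde\beta(v_j\eta)=\Gamma_{ij}(\xi,\eta)\oplus\Gamma'_{ij}(\xi,\eta).
\]
The contractions
\[
\alpha_0(\xi)=\tilde J(e_{21})\tilde\alpha(u_1\xi),\qquad \beta_0(\eta)=\tilde\beta(v_3\eta)\tilde J(e_{32})
\]
send $h^{1/2}$ to $k^{1/2}$, by the formulas for $\Phi(e_{12})$ and $\Phi(e_{23})$. Apply Lemma \ref{lem:modular} with the outer weights $\tilde f\tilde\alpha(u_0\,\cdot)$ and $\tilde\beta(v_0\,\cdot)\tilde f$. Its three hypotheses are the three pairs of balanced maps above. Lemma \ref{lem:converse} then gives a complete contraction $W$ with
\[
W(\xi h^{1/r}\eta)=f\Gamma_{00}(\xi,\eta)f\oplus f\Gamma'_{00}(\xi,\eta)f .\qedhere
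\]
\end{proof}

\subsection{Existence of Norming Blocks}

Let $M$ be a type III factor and $\|T\|=1$. Call a nonzero $g\in L_1(M)_+$ \emph{$(d,\varepsilon)$-norming} if there are a contractive row $(a_i)_{i\le d}$ and a contractive column $(b_i)_{i\le d}$ over $M$ with
\[
\Big\|T\Big(\sum_{i=1}^da_ig^{1/p}b_i\Big)\Big\|_p^p\geq(1-\varepsilon)\,d\tr g .
\]
This property is invariant under scaling and under equivalence by a partial isometry. If $m\geq d/\varepsilon$, an $(m,\varepsilon)$-norming element is $(d,2\varepsilon)$-norming: split the sum into blocks of length $d$ and keep the best one. The next lemma is where the proof of Theorem \ref{thm:split} uses type III.

\begin{lemma}\label{lem:norming}
Let $F\subset L_p(M)$ be finite and $\delta>0$. There are an expected subalgebra $A\subset M$, possibly non-unital, and a faithful state $h$ on $A$, with the following properties.
\begin{enumerate}
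\item[(a)] Every element of $F$ is within $\delta$ of $L_p(A)$.
\item[(b)] For all $d,\varepsilon$, there is a countable partition of the unit of $A$ into central projections $z_j$ such that each $z_jh$ is $(d,\varepsilon)$-norming.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Type III$_1$.} Take $A=M$ and any faithful $h$. Let $x=ug^{1/p}$ nearly attain $\|T\|$, with $g$ a state. Choose isometries $s_1,\dots,s_d$ with orthogonal ranges. By (F5), $g$ is arbitrarily close to a unitary conjugate of $\frac1d\sum_is_ihs_i^*$. By (F2), $h$ is $(d,\varepsilon)$-norming for every $\varepsilon$.

\emph{Type III$_\lambda$, $0\le\lambda<1$.} We use the discrete decomposition \cite{CT}, \cite[Chapter XII]{Ta}. It states that $M=M_0\rtimes_\theta\mathbb Z$, with the following properties. The algebra $M_0$ has type II$_\infty$ and a trace with $\tau\circ\theta\le\lambda_0\tau$ for some $\lambda_0<1$. Its center is trivial if $\lambda>0$. If $\lambda=0$, the center is diffuse and $\theta$ acts ergodically on it. Let $U$ implement $\theta$, and let $D$ be the density of the dual weight, which commutes with $M_0$. Every element of $L_1(M)_+$ is equivalent, by a partial isometry, to $aD$ with $a\in L_1(M_0,\tau)_+$.

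We claim that for every nonzero projection $q\in M_0$ of finite trace, and all $d,\varepsilon$, there is a central projection $z\in M_0$ for which $qzD$ is $(d,\varepsilon)$-norming.

Fix a small $\varepsilon'>0$. Take an element that nearly attains $\|T\|$, and approximate the corresponding $a$ by a step function. The $p$-triangle inequality gives contractions $u,v\in M$ and a projection $e\in M_0$ of finite trace with $\|T(ueD^{1/p}v)\|_p^p>(1-\varepsilon')\tau(e)$. Remove a maximal orthogonal family of central pieces of $e$ on which the reverse strict inequality holds. What remains is nonzero, again by the $p$-triangle inequality. We may thus assume that
\begin{equation}\label{eq:hered}
\|T(u\,ez'D^{1/p}v)\|_p^p\geq(1-\varepsilon')\tau(ez')\qquad\text{for every central projection }z'\in M_0 .
\end{equation}

Let $m\geq d/\varepsilon'$ be an integer, and let $\bar q$ be the central support of $q$ in $M_0$. There are $n\geq0$ and a central projection $0\neq z\le\bar q$ such that $e$ contains $m$ orthogonal copies of $q'=\theta^n(qz)$. Otherwise the comparison theorem would give
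\[
\tau(e\,\theta^n(\bar q))\le m\lambda_0^n\tau(q)\qquad\text{for all }n .
\]
This is absurd if the center is trivial. If the center is diffuse, Borel--Cantelli shows that almost every point of the central support of $e$ lies in only finitely many $\theta^n(\bar q)$. This contradicts the recurrence of an invertible ergodic transformation of a non-atomic space.

Put $z'=\theta^n(z)$, and shrink $z$ to obtain two further properties. First,
\[
ez'=\sum_{i=1}^{m'}w_iq'w_i^*+e_0,
\]
where $m'\geq m$, $w_i\in M_0$, $w_i^*w_i=q'$ and $e_0\precsim q'$. Second, in the identity $U^nqzDU^{-n}=\rho q'D$, the positive central operator $\rho$ is within a factor $1+\varepsilon'$ of a constant. Then $ez'D^{1/p}$ is a scalar multiple of
\[
\sum_{i=1}^{m'}w_iU^n(qzD)^{1/p}U^{-n}w_i^*,
\]
up to a relative error that tends to zero with $\varepsilon'$. By \eqref{eq:hered}, $qzD$ is $(m',\varepsilon/2)$-norming when $\varepsilon'$ is small enough. This proves the claim.

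If $\lambda>0$, then $z=1$. Take $A=M$, and let $h$ be a faithful state equivalent to $qD/\tau(q)$.

If $\lambda=0$, a maximal family of projections $z$ from the claim gives (b) for $A=qM_0q$ and $h=qD/\tau(q)$. The same holds for $vAv^*$, for any partial isometry $v\in M$ with $v^*v\geq q$. It remains to choose $v$ and $q$ so that (a) holds.

By density, assume that $F$ lies in the span of the spaces $U^nL_p(M_0)$ with $|n|\le L$. Take a nonzero central projection $y$ of small measure, and form its Kakutani tower
\[
y_i=y\prod_{l=1}^i\theta^{-l}(y^\perp),\qquad \sum_{i\geq0}\theta^i(y_i)=1 .
\]
Choose isometries $s_i\in M_0$ with orthogonal ranges, and put $v=\sum_iU^iy_is_i^*$. Then $vv^*=1$ and $v^*v\in M_0$. For $a\in L_p(M_0)$,
\[
U^iy_i\,a\,y_jU^{-j}=v\,s_ias_j^*\,v^* .
\]
Hence $U^na\in vL_p(M_0)v^*$ whenever $|n|\le L$ and $a$ vanishes on $\bigvee_{|l|\le L}\theta^l(y)$. This last projection is small when $y$ is small. Taking a sufficiently large $q\le v^*v$ of finite trace gives (a).
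\end{proof}

\subsection{The Splitting Theorem}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Normalize $\|T\|=1$, and let $\cU$ be a free ultrafilter on $\mathbb N$.

\emph{Uniqueness.} We show that $T$ cannot be both completely bounded and op-completely bounded. Suppose that both quasi-norms are at most $C$, and fix $d$. By Lemma \ref{lem:norming}, there are $(d,1/n)$-norming states for all $n$. The associated maps $e_{ij}\mapsto T(a_ig^{1/p}b_j)$ define a contraction $\Phi:L_p(\Mat_d)\to L_p(N)^{\cU}$ with $\|\Phi(1)\|_p^p=d$. It satisfies the same two bounds as $T$.

Make $K=\Phi(1)$ positive and apply Lemma \ref{lem:yeadon}. The matrix $[e_{ij}]$ has quasi-norm $d$, while $[J'(e_{ij})]$ is a unitary on $1_d\otimes J'(1)$. Complete boundedness gives $d\|J'(1)K\|_p^p\le C^pd^p$. Similarly, op-complete boundedness gives $d\|J(1)K\|_p^p\le C^pd^p$. Adding these gives $d^2\le2C^pd^p$, which fails for large $d$. This argument applies to every target algebra.

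\emph{Local existence.} Fix $F,\delta$, and take $A,h$ from Lemma \ref{lem:norming}. For each $d$, apply part (b) of that lemma with $\varepsilon=d^{-2}$. We get projections $z_j$, rows $(a_{ij})_i$ and columns $(b_{ij})_i$. Put $a_{0j}=b_{0j}=1$, and define
\[
B(\xi,\eta)=\big(T(\xi z_jh^{1/r}\eta)\big)_j\in L_p(\ell_\infty(N))\qquad(\xi,\eta\in L_2(M)),
\]
\[
u_i\xi=\sum_ja_{ij}\,\xi z_j,\qquad v_i\eta=\sum_jz_j\eta\,b_{ij}\qquad(\xi,\eta\in L_2(A)).
\]
By H\"older's inequality $B$ is a contraction. By orthogonality of the $z_j$, the $u_i$ and $v_i$ are contractions, and condition (2) of Proposition \ref{prop:pivot} holds for any three nonzero indices. Since the $z_j$ are central in $A$, condition (1) holds. Finally,
\[
\Big\|\sum_{i=1}^dB(\xi_i,\eta_i)\Big\|_p^p\geq d-\frac1d .
\]

Take the ultraproduct over $d$. Each term has quasi-norm at most one, so now $\|\sum_{i\in I}B(\xi_i,\eta_i)\|_p^p=|I|$ for every finite set $I$ of positive integers. Apply Proposition \ref{prop:pivot} to a sequence of disjoint triples. By (F4), the resulting left supports $e_n$ are pairwise orthogonal, and so are the right supports $e_n'$. Hence $e_n^\perp xe_n'^\perp\to x$ for every element $x$ of the ultraproduct.

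Summation over $j$ is completely contractive for both $N$ and $N^{\op}$, and it sends $B_{00}(\xi,\eta)$ to $T(\xi h^{1/r}\eta)$. It follows that $T|_{L_p(A)}$ is a pointwise limit of maps $\Sigma W$, where $W:L_p(A)\to L_p(\tilde N)^{\cU}$ is completely contractive.

\emph{Global existence.} For each $\nu=(F,\delta)$, choose such $A_\nu$ and $W_\nu$ so that every $x\in F$ has an approximant $x_\nu\in L_p(A_\nu)$ with
\[
\|x-x_\nu\|_p\le\delta,\qquad \|\Sigma W_\nu x_\nu-Tx_\nu\|_p\le\delta .
\]
Put $Wx=(W_\nu x_\nu)_\nu$, along an ultrafilter refining the order filter. An iterated ultrapower is an ultrapower. So for some $\cV$ we obtain a complete contraction
\[
W:L_p(M)\to X^{\cV},\qquad X=L_p(\tilde N),\qquad \Sigma W=T .
\]

It remains to show that $W$ takes values in $X$. Compose it with the two canonical embeddings $X^{\cV}\to(X^{\cV})^{\cV}$. This gives two decompositions of the same map $T$, and they agree by uniqueness. So if $Wx=(y_\mu)_{\cV}$, then $\lim_{\mu,\cV}\lim_{\mu',\cV}\|y_\mu-y_{\mu'}\|_p=0$. Thus $(y_\mu)$ converges along $\cV$, and $Wx\in X$. We conclude that $W=T_1\oplus T_2$ has cb quasi-norm at most one. The reverse inequality holds because $\Sigma$ is a contraction.
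\end{proof}

\section{Applications to Isomorphic Classification}

\subsection{Embeddings}

\begin{proof}[Proof of Corollary \ref{cor:emb}]
By Theorems \ref{thm:cb} and \ref{thm:split}, a nonzero bounded map gives an expected embedding of $M$ into $N_\infty$ or $(N^{\op})_\infty$. An expected subalgebra of a semifinite algebra is semifinite \cite{To}, which proves the first assertion. If $N$ is a type III factor, every nonzero corner of $N_\infty$ is isomorphic to $N$. Conversely, an expected embedding $\pi$ gives the isometry $\pi_p$.
\end{proof}

\subsection{Isomorphisms and Finite Index}

\begin{proof}[Proof of Theorem \ref{thm:class}]
The implication (i)$\Rightarrow$(ii) is trivial.

\emph{(ii)$\Rightarrow$(iii).} Let $T:L_p(M)\to L_p(N)$ and $S:L_p(N)\to L_p(M)$ satisfy $ST=\id$. Split both maps by Theorem \ref{thm:split}. The map $S_1T_1+S_2T_2$ is completely bounded, and $S_1T_2+S_2T_1$ is op-completely bounded. By uniqueness,
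\[
S_1T_1+S_2T_2=\id .
\]
Put $N^{(1)}=N$ and $N^{(2)}=N^{\op}$. Then $S_iT_i$ is a composition of completely bounded maps through $L_p(N^{(i)})$. Omit a term if it is zero; this happens for $i=2$ if $T$ is completely bounded.

By Theorem \ref{thm:cb}, represent $T_i$ by $(\pi_i,\alpha_i,\beta_i)$ and $S_i$ by $(\pi_i',\alpha_i',\beta_i')$. Let the latter data act entrywise on matrices. Put $\rho_i=\pi_i'\pi_i$ and $\gamma_i=\beta_i'\beta_i$. Then $\gamma_i$ maps $L_2(M)$ into an $M$-$M$-bimodule $H_i$, which consists of columns over $L_2(M)$ and has left action $\rho_i$. The map $\gamma=\gamma_1\oplus\gamma_2$ is left $M$-linear.

Fix a faithful state $h$ on $M$. Applying \eqref{eq:w} twice gives a row $R$ over $L_{1/c}(M)$ with
\[
h^c\eta=R\,\gamma(\eta)\qquad(\eta\in L_2(M)).
\]
Let $\mathcal G\subset(H_1\oplus H_2)\oplus L_2(M)$ be the closed span of the pairs $(\gamma(\eta)x,\eta x)$ with $x\in M$. It is a sub-bimodule, and it projects onto $L_2(M)$. Every $(\zeta,\eta)\in\mathcal G$ satisfies $h^c\eta=R\zeta$, so $\mathcal G$ contains no nonzero $(0,\eta)$. The orthogonal projection onto $\mathcal G$ therefore has a nonzero off-diagonal corner.

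This gives a nonzero bimodule map $L_2(M)\to H_i$ for some $i$. We drop that index from $\pi_i$ and $\pi'_i$. The map is multiplication by a bounded column $v$ over $M$, with
\[
\pi'\pi(x)\,v=vx\qquad(x\in M).
\]
Since $M$ is a factor, we may normalize $v^*v=1$.

Let $E'$ be the expectation onto $\pi'(N^{(i)}_\infty)$, and write $E'(vv^*)=\pi'(a)$. Then $0\neq a\le\pi(1)$, and $a$ commutes with $\pi(M)$. Choose $\delta>0$ so that $q=1_{[\delta,1]}(a)\neq0$. Define a normal positive $M$-bimodule map
\[
\Psi:qN^{(i)}_\infty q\to M,\qquad \Psi(y)=v^*\pi'(y)v .
\]
For $y\geq0$, contractivity of $E'$ gives
\[
\|\Psi(y)\|=\|\pi'(y)^{1/2}vv^*\pi'(y)^{1/2}\|\geq\|y^{1/2}ay^{1/2}\|\geq\delta\|y\| .
\]
Apply this to $\pi(b)y\pi(b)$ with $b=(\Psi(y)+\varepsilon)^{-1/2}$, and let $\varepsilon\to0$. We get $q\pi(\Psi(y))\geq\delta y$. The element $\Psi(q)$ is a positive scalar. So $\Psi(q)^{-1}q\pi\Psi$ is an expectation of finite index from $qN^{(i)}_\infty q\cong N^{(i)}$ onto $q\pi(M)\cong M$.

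\emph{(iii)$\Rightarrow$(i).} Since $L_p(N^{\op})=L_p(N)$, assume that $M\subset N$ has an expectation $E$ of finite index. We use the following facts about the basic construction \cite{PP,Ko}. The algebra $N_1=\langle N,e\rangle$ is a type III factor, and $N_1e=Ne$. There is a dual expectation $E_1:N_1\to N$, and $E_1(e)=t$ is a positive scalar. The Jones projection $e$ commutes with $M$, and lies in the centralizer of $\varphi\circ E\circ E_1$ for each faithful state $\varphi$ on $M$.

Inside $L_p(N_1)$, the projection $e$ therefore commutes with each $x\in L_p(M)$, and $\|ex\|_p^p=t\|x\|_p^p$. Choose $w\in N_1$ with $w^*w=e$ and $ww^*=1$. Write $w=me$ with $m\in N$. Then $y=mE(m^*y)$ for all $y\in N$, so $N=mM$. Thus $x\mapsto mx$ maps $L_p(M)$ boundedly onto a dense subspace of $L_p(N)$. Moreover,
\[
\|mx\|_p\geq\|mxe\|_p=\|wx\|_p=t^{1/p}\|x\|_p .
\]
The same estimates hold for matrices, so this map is a complete isomorphism.
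\end{proof}

\subsection{Injective Factors}

We use three known results. Injective type III factors are classified by their flows of weights, and every ergodic flow other than translation on $\mathbb R$ occurs; this is due to Connes, Krieger and Haagerup, see \cite{Ta}. In particular these factors are isomorphic to their opposites. Next, the two flows of an inclusion of finite index have a common finite-to-one extension \cite{HK}. Finally, a finite group of automorphisms of the flow of an injective type III factor lifts to an action on the factor \cite{ST}.

\begin{proof}[Proof of Corollary \ref{cor:inj}]
Necessity follows from Theorem \ref{thm:class} and \cite{HK}.

For sufficiency, pass to an ergodic component of the common extension. It is then enough to treat one ergodic finite-to-one extension $Y\to X$. Let $Z$ be an ergodic component of the space of orderings of its fibers. A finite group $G$ acts freely on $Z$ and commutes with the flow, with $X=Z/G$ and $Y=Z/G_0$ for a subgroup $G_0$.

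Lift this action to the injective factor $L$ with flow $Z$. The action on the center of the continuous core of $L$ is free. Hence $L\rtimes G_0\subset L\rtimes G$ is an inclusion of injective factors with flows $Y$ and $X$. It has finite index, so Theorem \ref{thm:class} applies.

For $0<\lambda<1$, the flow of $R_\lambda$ is translation on $\mathbb R/(\log\lambda)\mathbb Z$. The flow of $R_1$ is a point. The last assertions follow.
\end{proof}

\section{Summary and Outlook}

For $0<p<1$, the factorization behind the two-indexed $(r,p)$-quasi-norm extends to arbitrary von Neumann algebras. On a factor, it turns every nonzero completely bounded map into a weighted homomorphism. On a type III factor, boundedness alone suffices once transposition is allowed. As a result, the topological vector space $L_p(M)$ determines a type III factor exactly up to finite index and passage to the opposite algebra.

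Theorem \ref{thm:split} is proved here only for type III. Its proof places many rescaled copies of one state inside a nearly norming element, and a semifinite factor need not allow this. The statement fails for $B(\ell_2)$, where the trace is bounded on $L_p$ but does not split. Two natural next problems are the classification of type III algebras with non-trivial center, and the description of maps $L_q(M)\to L_p(N)$ with distinct indices, for which \cite{KFR} supplies the matrix quasi-norms.

\appendix
\section{Proofs of the Auxiliary Lemmas}

In this appendix, a quasi-norm without an index is taken in the Haagerup space containing its argument.

\begin{proof}[Proof of Lemma \ref{lem:limit}]
For $C\in L_2$ and $0<\theta\le1$, H\"older's inequality and (F1) give
\[
\|Ck^{\theta\gamma}\|\le\|C\|_2^{1-\theta}\,\big\||C|^\theta k^{\theta\gamma}\big\|\le\|C\|_2^{1-\theta}\|Ck^\gamma\|^\theta .
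\]
So $(A_nk^{\gamma'})$ is Cauchy for all $0<\gamma'\le\gamma$. If also $\gamma'\le1/2$, it lies in a Banach space, and weak continuity identifies its limit as $Ak^{\gamma'}$. Multiplying by further powers of $k$ gives all exponents. Taking adjoints gives the left-handed version.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
Put $a=|A|$, $b=k^{1/2}$ and $\theta=\min\{1,2/r\}$. H\"older's inequality and (F1) give
\[
1-\varepsilon\le\|ab^{2/r}\|\le\|a^\theta b^\theta\|_{1/\theta}\le\|ab\|_1^\theta .
\]
Hence some contraction $v$ satisfies $\tr(vab)\geq1-\varepsilon'$, where $\varepsilon'=1-(1-\varepsilon)^{1/\theta}$. It follows that
\[
\|va-b\|_2^2\le2\varepsilon',\qquad \|a^2-av^*va\|_1\le1-\|va\|_2^2\le2\varepsilon' .
\]
Thus $\|a^2-b^2\|_1\le2\varepsilon'+2\sqrt{2\varepsilon'}$. The Powers--St{\o}rmer inequality $\|a-b\|_2^2\le\|a^2-b^2\|_1$ gives the claim for $A$. The claim for $C$ is symmetric.
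\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:column}]
Write $z+a=vw$ in polar form. Then $w=(z^2+a^*a)^{1/2}\geq z$ has support $s$, and $\tr w^p=1+\delta\geq1$. Put $g=s^\perp v$, so that $a=gw$ and $z=svw$. H\"older's inequality gives $1\le\|svw^{p/2}\|_2(1+\delta)^{1/p-1/2}$. Since $z^p\le w^p$,
\[
\|gz^{p/2}\|_2^2\le\|gw^{p/2}\|_2^2\le(1+\delta)-(1+\delta)^{1-2/p}\le\tfrac2p\,\delta .
\]
Write $w-z=w^{1/2}jw^{1/2}$ with $0\le j\le s$ in $N$. Applying H\"older's inequality to $z=w^{1/2}(s-j)w^{1/2}$ gives
\[
1\le\big(1+\delta-\tr(w^pj)\big)(1+\delta)^{1/r},\qquad\text{so}\qquad \tr(w^pj)\le\delta/p .
\]
Finally,
\[
a-gz=gw^{(1-p)/2}\cdot w^{p/2}jw^{p/2}\cdot w^{(1-p)/2}.
\]
The middle factor has $L_1$-norm at most $\delta/p$, and the last factor is bounded in $L_{2r}$. With $\theta=\min\{1,1/r\}$, H\"older's inequality and (F1) bound the first factor:
\[
\|gw^{(1-p)/2}\|_{2r}\le C\big\||g|^\theta w^{\theta p/2}\big\|_{2/\theta}\le C\|gw^{p/2}\|_2^\theta\le C'\delta^{\theta/2}.
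\]
This proves the lemma with $\kappa=\theta/2$.
\end{proof}

\end{document}
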